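# Balanced Vehicle Routing: Size and Strength of Edge Formulations and Limits of Lift-and-Project

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Balanced Vehicle Routing Problem asks for $m$ routes on $n$ locations, with lower and upper bounds on the number of customers per route. This paper determines how much its linear programming bound can gain on star metrics from a family of valid inequalities in the edge variables, fixed before the costs are known. For $0<\theta<1$ and large $m$, some family of $m^{\theta n}$ inequalities has worst-case ratio at most $2-\theta+\varepsilon$. For suitable fleet sizes and route bounds, every family of that size has ratio at least $2-\theta-\varepsilon$. With $m$ fixed, the lower bound survives $\Omega(n)$ rounds of split cuts, $\Omega(n)$ levels of the Lasserre hierarchy and $2^{\Omega(n)}$ nodes of variable branching, all used together.

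*Keywords:* balanced routing, integrality ratio, hiding sets, Lasserre hierarchy, branch-and-cut.

## 1. Introduction

In the unit-demand Capacitated Vehicle Routing Problem (CVRP), vehicles based at a depot must serve a set of customers at minimum cost, and no vehicle may serve more than a given number of them. The *Balanced Vehicle Routing Problem* (BVRP) also imposes a minimum number of customers on each route.

The BVRP was studied in [9]. Bektaş, Gouveia, Martínez-Sykora and Salazar-González [1] analysed its polytope for a fixed fleet. They lifted the capacity and multistar inequalities and combined them with comb inequalities in a branch-and-cut algorithm. Their root bounds are very good on benchmark instances. We ask what further polyhedral work could achieve in the worst case.

Worst-case results for routing relaxations usually concern one particular formulation. Upper bounds for the CVRP come from tour partitioning [10]; see [3] for a discussion of integrality ratios. Lower bounds after lift-and-project are known for specific relaxations of the symmetric and asymmetric Travelling Salesman Problem (TSP) [5, 6]. Kaibel and Weltge [11] treat all formulations in the original variables at once. They introduce *hiding sets* and show that integer formulations of the TSP need exponentially many inequalities. A related argument for approximate formulations appears in [13]. We know of no published bound of either kind for the BVRP.

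Our main contribution is an asymptotically exact trade-off on star metrics: with $m^{\theta n}$ inequalities, the best worst-case ratio is $2-\theta$. The lower bound places no condition on the form of the inequalities, and it also applies to any class of costs that contains the star metrics. The lifted capacity inequalities of [1] attain the endpoint $2$. Thus no family of $2^{O(n)}$ inequalities improves their guarantee by a constant, even with a linear number of rounds of split cuts and Lasserre levels.

The proof builds a hiding set whose members are large families of half-integral points, rather than single points. It borrows the exchange of path tails from [11], permutation networks from [2, 4], and induction on half-integral coordinates from [7, 8]. Cubes with their vertices cut off, which underlie that induction, are also known to be difficult for the Lasserre hierarchy [14].

Section 2 gives the notation, and Section 3 presents the trade-off. Section 4 extends the lower bound to branch-and-cut algorithms. Section 5 concludes, and Appendix A contains the main construction.

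## 2. Problem description

Let $G=(V,E)$ be the complete undirected graph on $V=\{1,\dots,n\}$. Vertex 1 is the depot and $V'=V\setminus\{1\}$ is the set of customers. A solution consists of $m$ cycles through the depot that partition $V'$, each with between $\underline Q$ and $\overline Q$ customers. We assume $\underline Q\ge2$ and $m\underline Q\le n-1\le m\overline Q$.

The convex hull of the incidence vectors of solutions is $P_{BVRP}$, and $z(c)=\min\{cx:x\in P_{BVRP}\}$. We write $P_{CVRP}(U)$ for the same polytope with bounds $2$ and $U$. The *ratio* of a relaxation $\mathcal R\supseteq P_{BVRP}$ for costs $c$ is $z(c)/\min\{cx:x\in\mathcal R\}$. A relaxation may depend on $n,m,\underline Q,\overline Q$, but not on $c$. It represents all the inequalities that a set of separation routines could generate.

Let $q_1\ge\dots\ge q_m$ be the lexicographically largest feasible vector of route sizes, and let $\delta(S)$ be the set of edges with exactly one end in $S$. The lifted capacity inequalities of [1] are

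$$x(\delta(S))\ge R(S):=2\min\{k\ge0:q_1+\dots+q_k\ge|S|\}\qquad S\subseteq V'.\tag{2.1}$$

A *star metric* is given by disjoint nonempty sets $S_1,\dots,S_k\subseteq V'$, called *leaves*, and lengths $w_i\ge0$. The depot and the remaining customers are at the centre, so that

$$cx=\sum_{i=1}^k w_i\,x(\delta(S_i)).\tag{2.2}$$

Customers at the same place have distance zero. This is inessential for the lower bound: the degree equations fix $\sum_e x_e$, so a small constant can be added to all distances.

## 3. Polyhedral Analysis

We state the lower bound first, in the stronger form needed in Section 4, and then give matching inequalities.

A *switching map* is an affine map $y\mapsto x(y)\in\mathbb R^E$ in which every coordinate is $0$, $1$, $y_i$ or $1-y_i$ for some $i$. The indices $i$ are called *switches* and are partitioned into *chains*. Let $Y_q$ be the set of vectors $y$ with entries in $\{0,\frac12,1\}$ that have at least $q$ entries $\frac12$ in every chain.

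**Theorem 3.1.** *Let $0<\theta<1$ and $\varepsilon>0$. There are constants $b\in\mathbb N$, $\eta>0$ and $C$ such that, for every sufficiently large $m\equiv1\pmod b$ and every integer $d\ge1$, some integer $Q$ with $d\le Q\le Cd\log m$ has the following property. Suppose that*

$$(1-\eta)Q\le\underline Q\le Q\le\overline Q\le2Q,\qquad n-1=(m-1)Q+\overline Q.$$

*Let $\mathcal R$ be obtained from $P_{CVRP}(2Q)$ by adding at most $m^{\theta n}$ inequalities valid for $P_{BVRP}$. Then there are a star metric $c$, a number $v>0$ and a switching map with chains of length $9(d+2)$ such that:*

1. *$z(c)\ge(2-\theta-\varepsilon)v$;*
2. *$cx(y)=v$ for every $y$;*
3. *$x(y)\in\mathcal R$ for every $y\in Y_2$.*

*In particular, the ratio of $\mathcal R$ for $c$ is at least $2-\theta-\varepsilon$.*

The proof is in Appendix A. It constructs more than $m^{\theta n}$ star metrics, each with its own family of cheap points. The midpoint of two points from different families always lies in $P_{BVRP}$. A valid inequality can therefore cut into only one family.

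The theorem covers equal route sizes as well as intervals of constant relative width. When $\overline Q=2Q$, it grants the complete description of the CVRP polytope at no charge.

**Corollary 3.2.** *Let $0<\theta<1$ and $\varepsilon>0$. For infinitely many $n$ and suitable $m,\underline Q,\overline Q$, every relaxation with at most $n^{\theta n}$ inequalities has ratio at least $2-\theta-\varepsilon$ for some star metric.*

*Proof:* Take $d=1$, so that $n=O(m\log m)$. Apply Theorem 3.1 with a slightly larger $\theta$ and a smaller $\varepsilon$. □

### 3.1. Lifted capacity inequalities

Given a star metric and a set $A$ of leaves, we *fold* the other leaves onto a single ray. Put $f(u)=w_i$ if $u\in S_i$ with $i\notin A$, and $f(u)=0$ otherwise. The folded cost $c^A$ is defined by

$$c^Ax=\sum_{i\in A}w_i\,x(\delta(S_i))+\sum_{uu'\in E}|f(u)-f(u')|\,x_{uu'}.$$

Clearly $c^A\le c$. Since $c^A$ is a tree metric, a cheapest route through a customer set $W$ costs

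$$2\sum_{i\in A:\,S_i\cap W\ne\emptyset}w_i+2\max_{u\in W}f(u).\tag{3.1}$$

The next lemma is a form of tour partitioning [10].

**Lemma 3.3.** $z(c)\le z(c^A)+2\sum_{i\notin A}w_i$.

*Proof:* Take an optimal solution for $c^A$. Let $D_j$ be the maximum of $f$ on route $j$, and number the routes so that $D_1\ge\dots\ge D_m$. List the customers of the folded leaves by nonincreasing $f$, keeping each leaf together. Reassign them to routes $1,\dots,m$ in consecutive blocks, giving each route as many as it had before.

All customers with $f>D_j$ originally belonged to routes before $j$. Hence the first leaf in block $j$ has length at most $D_j$. Every other leaf in that block appears in no earlier block. Under $c$, all visits to folded leaves therefore cost at most $2\sum_jD_j+2\sum_{i\notin A}w_i$. The claim follows from (3.1). □

**Theorem 3.4.** *Every $x\ge0$ satisfying (2.1) has $z(c)\le2cx$ for every star metric $c$.*

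*Proof:* Take $A=\emptyset$. Sort all customers by nonincreasing $f$ and cut the list into routes of sizes $q_1,\dots,q_m$. This solution satisfies (2.1) with equality on every set $\{u:f(u)>s\}$, $s\ge0$. Thus

$$z(c^\emptyset)\le\int_0^\infty R(\{f>s\})\,ds\le\int_0^\infty x(\delta(\{f>s\}))\,ds=c^\emptyset x\le cx.$$

Also $2\sum_iw_i\le cx$, because $x(\delta(S_i))\ge2$. Now apply Lemma 3.3. □

### 3.2. Folded star inequalities

The inequalities $c^Ax\ge z(c^A)$ are valid by definition. A subfamily of them matches Theorem 3.1. We make no claim that it can be separated efficiently.

**Theorem 3.5.** *Let $0<\theta<1$ and $\varepsilon>0$. For every sufficiently large $m$ and all feasible $n,\underline Q,\overline Q$, some relaxation with at most $m^{\theta n}$ inequalities has ratio at most $2-\theta+\varepsilon$ for every star metric.*

*Proof:* Fix a small $\gamma\in(0,\theta)$ and put $\theta'=\theta-\gamma$. Use $x\ge0$, the constraints $x(\delta(S))\ge2$ for nonempty $S\subseteq V'$, and the inequalities $\bar cx\ge z(\bar c)$ for all folded costs $\bar c$ such that:

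- each length is $0$ or a power of $1+\gamma$ in $[1,m/\gamma]$;
- $|A|\le m/\gamma$;
- after omitting at most one exceptional leaf, the leaves in $A$ hold at most $\theta'n$ customers.

There are $p=O_\gamma(\log m)$ possible lengths. To specify $\bar c$, give each customer a length and say whether it is in the exceptional leaf, in another leaf of $A$, or in neither. Then give a leaf number to at most $\theta'n$ customers. This yields at most $(3p)^n(m/\gamma)^{\theta'n}$ vectors. The whole family therefore has at most $m^{\theta n}$ members for large $m$.

Let $x$ satisfy these inequalities, and let $c$ be a star metric with $z(c)>0$. Scale $c$ so that $z(c)=2m/\gamma$. Then $\sum_iw_i\le m/\gamma$. Put $B=\{i:w_i\ge1\}$ and $C_i=w_ix(\delta(S_i))\ge2w_i$.

Order $B$ by nonincreasing $C_i/|S_i|$. Let $A$ be the shortest prefix holding at least a fraction $\theta'$ of the customers in the leaves of $B$. Then $\sum_AC_i\ge\theta'\sum_BC_i$.

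Round the lengths in $B$ down to powers of $1+\gamma$, and the others down to zero. Folding the leaves outside $A$ gives a cost $\bar c$ in our family, so $z(\bar c)\le\bar cx\le\sum_BC_i$. By (3.1), $z(c^A)\le(1+\gamma)z(\bar c)+2m$. Since $2m=\gamma z(c)$, Lemma 3.3 gives

$$(1-\gamma)z(c)\le(1+\gamma)\sum_{i\in B}C_i+\sum_{i\notin A}C_i\le(2-\theta+2\gamma)\,cx.$$

Taking $\gamma$ small enough completes the proof. □

## 4. Branch-and-Cut Algorithms and Lift-and-Project Analysis

An algorithm may supplement its problem-specific inequalities with general cutting planes, semidefinite constraints and branching. This section shows that the lower bound persists.

### 4.1. Strengthening a relaxation

The *split closure* $\mathrm{Spl}(\mathcal R)$ is the intersection, over all integral $(\pi,\pi_0)$, of the sets

$$\mathrm{conv}\{x\in\mathcal R:\pi x\le\pi_0\ \text{ or }\ \pi x\ge\pi_0+1\}.$$

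It satisfies all Chvátal–Gomory cuts of $\mathcal R$.

The *Lasserre relaxation* $\mathrm{Las}_d(\mathcal R)$ [15] consists of the vectors $(\mathcal L(x_e))_{e\in E}$, where $\mathcal L$ is a linear functional on polynomials of degree at most $2d+2$, taken modulo $x_e^2=x_e$, such that:

- $\mathcal L(1)=1$, and $\mathcal L(p^2)\ge0$ whenever $\deg p\le d+1$;
- $\mathcal L(gp^2)\ge0$ whenever $\deg p\le d$ and $g$ is affine and nonnegative on $\mathcal R$.

A *branching tree* divides each internal node according to $x_e=0$ or $x_e=1$ for some edge $e$. The *$d$-bound* of a node is the minimum of $cx$ over $\mathrm{Las}_d(\mathrm{Spl}^d(\mathcal R'))$, where $\mathcal R'$ is $\mathcal R$ with the branching equations of that node.

**Theorem 4.1.** *In the setting of Theorem 3.1, every branching tree with at most $2^d$ terminal nodes has a terminal node whose $d$-bound is at most $v$.*

*Proof:* The binary vectors $y$ for which $x(y)$ reaches a given terminal node form a subcube, or the empty set. Some terminal node receives at least a fraction $2^{-d}$ of them, so its subcube fixes at most $d$ switches. Keep these switches fixed, and restrict each $Y_j$ accordingly. Then $x(Y_2)\subseteq\mathcal R'$. Put $q=d+2$. Every chain has at least $8q$ free switches.

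*Split cuts.* We claim that $x(Y_j)\subseteq\mathcal S$ implies $x(Y_{j+1})\subseteq\mathrm{Spl}(\mathcal S)$. Let $y\in Y_{j+1}$ and let $\pi$ be integral. The function $\pi x(\cdot)$ is affine with integer coefficients. If $\pi x(y)$ is an integer, then $x(y)$ satisfies the disjunction. Otherwise some switch with value $\frac12$ has an odd coefficient. Setting it to $0$ and to $1$ gives two vectors in $Y_j$ with midpoint $y$, and $\pi x(\cdot)$ is an integer at both. This proves the claim. Hence $x(Y_q)\subseteq\mathrm{Spl}^d(\mathcal R')$.

*Lasserre constraints.* Choose the free switches independently and uniformly in $\{0,1\}$, and let $\mathcal L(p)=\mathbb E[p(x(y))]$. Then $\mathcal L(cx)=v$, and only the conditions $\mathcal L(gp^2)\ge0$ need checking.

Let $g\ge0$ on $\mathrm{Spl}^d(\mathcal R')$. Write

$$g(x(y))=g_0+\sum_ig_iu_i,\qquad g_i\ge0,\quad u_i\in\{y_i,1-y_i\},$$

where $i$ runs over the free switches. For the set $H$ of free switches in a chain, let $G_H$ be the sum of its $q$ smallest coefficients. Setting $u_i=\frac12$ at those switches and $u_i=0$ elsewhere gives a vector in $Y_q$. Therefore

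$$g_0+\tfrac12\sum_HG_H\ge0.\tag{4.1}$$

Let $\deg p\le d$. We may assume $\mathbb E[p^2]=1$. With $\xi_i=1-2u_i$, expand $p(x(y))=\sum_{|J|\le d}p_J\prod_{i\in J}\xi_i$, so that $\sum_Jp_J^2=1$. The standard Cauchy–Schwarz estimate for Hamming balls gives

$$\sum_{i\in H}\mathbb E[p^2\xi_i]=2\sum_{i\in H}\sum_{J\ni i}p_J\,p_{J\setminus\{i\}}\le2\sqrt{d|H|}.$$

The numbers $\bar u_i=\mathbb E[p^2u_i]$ lie in $[0,1]$. Since $|H|\ge8q\ge8d$,

$$\sum_{i\in H}\bar u_i\ge\frac{|H|}2-\sqrt{d|H|}\ge\Big(\frac12-\frac1{\sqrt8}\Big)|H|\ge q.$$

It follows that $\sum_{i\in H}g_i\bar u_i\ge G_H$. By (4.1), $\mathcal L(gp^2)\ge g_0+\sum_HG_H\ge0$. □

### 4.2. Consequences for the known inequalities

**Corollary 4.2.** *For every $\varepsilon\in(0,1)$ and every constant $B$, there are a fleet size $m$ and a constant $\kappa>0$ such that the following holds for infinitely many $n$ and suitable $\underline Q,\overline Q$. Take the capacity, multistar and comb inequalities used in [1], together with any $B^n$ further valid inequalities. For some star metric $c$, every branching tree with at most $2^{\kappa n}$ terminal nodes has a terminal node whose $\lfloor\kappa n\rfloor$-bound is at most $z(c)/(2-\varepsilon)$.*

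*Proof:* The capacity and multistar families, including their lower, reverse and lifted forms, have $O(2^n)$ members. Ordinary comb inequalities hold on $P_{CVRP}(2Q)$. For a handle $H$ and disjoint teeth $T_i$, (2.1) and nonnegativity imply

$$x(\delta(H))+\sum_ix(\delta(T_i))\ge\tfrac12\sum_i\big(R(T_i\cap H)+R(T_i\setminus H)+R(T_i)\big).$$

The strengthened comb inequality [16] rounds the right-hand side up to an even number. By the degree equations, this is a Chvátal–Gomory cut, so it holds after one round of split cuts.

Apply Theorems 3.1 and 4.1 with both parameters equal to $\varepsilon/2$ and a fixed $m$ satisfying $m^{\varepsilon/2}>\max\{B,2\}$. Then $n=\Theta(d)$, and $d-1$ rounds of split cuts remain. □

The linear order of the Lasserre level is best possible. A point satisfying the degree equations has at most $n+m-1$ coordinates equal to one. By the decomposition theorem of [12], level $O(n)$ therefore gives the integer hull.

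## 5. Conclusions

On star metrics, and for large fleets, the best worst-case ratio obtainable from $m^{\theta n}$ inequalities in the edge variables tends to $2-\theta$. The lifted capacity inequalities attain the endpoint $2$. For fixed fleets, linearly many rounds of split cuts and Lasserre levels do not change the lower bound.

The results do not cover branching on general disjunctions or arbitrary formulations with additional variables, such as column generation. They also leave open whether the upper bound $2-\theta$ extends from stars to all metrics.

## Appendix A. Proof of Theorem 3.1

**Parameters.** Choose a large prime $a$, and let $b\ge1$ be the largest integer with $b/a<1-\theta$. Next choose a large integer $h$, and let $t$ be any sufficiently large integer. Put

$$K=at,\qquad M=bt,\qquad m=M+1,\qquad r=2hb-1,\qquad T=9(d+2),$$

$$\ell=2T\lceil\log_2(K+M)\rceil+1,\qquad\lambda=h\ell,\qquad\Lambda=\lambda+\ell,\qquad Q=2ha\Lambda+\lambda.$$

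Then $d\le Q=O(d\log m)$. We take $\eta=\lambda/Q=1/(2a(h+1)+1)$, so that $\underline Q\ge Q-\lambda$.

The choices can be made, independently of $d$, so that $m\le K$, $r+1\le K+M$, and

$$1+\frac{b-1}a-\frac3h-\frac{3(a+1)}K\ge2-\theta-\varepsilon,\tag{A.1}$$

$$\Big(\frac{K^{1-b/a}}{2e}\Big)^{Kr\lambda}>m^{\theta n}.\tag{A.2}$$

For (A.1), use $(b-1)/a\ge1-\theta-2/a$. For (A.2), use $1-b/a>\theta$ and

$$\frac{Kr\lambda}n\ge\frac{at(2hb-1)h}{(bt+3)(2ha+1)(h+1)},$$

whose right-hand side tends to $1$ as $h$ and $t$ grow.

**Networks.** We use the following result [2, 4]. For every $w\ge2$ there is a sequence of at most $2\lceil\log_2w\rceil$ matchings on $w$ wires such that every permutation is obtained by taking the matchings in order and exchanging some of the matched pairs.

Repeat each matching $T$ times in succession, and append empty matchings until there are $L-1$ in all. The *network of width $w$ and length $L$* has one customer for each wire in each of $L$ columns. The $s$th matching determines the edges between columns $s$ and $s+1$:

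- An unmatched wire has its straight edge, with value $1$.
- A matched pair has its own switch $i$. Its two straight edges have value $1-y_i$ and its two crossed edges have value $y_i$.

The $T$ successive copies of a matched pair form a chain. The first and last columns are the *inputs* and *outputs*.

For binary $y$, the network consists of $w$ disjoint paths from inputs to outputs, each with exactly $L$ customers. The resulting bijection depends only on the parity of $\sum y_i$ in each chain, and every bijection occurs. We will also use this observation:

(P) *For any prescribed chain parities, every $y\in Y_2$ is an average of binary vectors with those parities.*

Indeed, round the entries $\frac12$ uniformly at random subject to the parities. Each chain has at least two such entries, so each has mean $\frac12$.

**The points.** Divide the customers into:

1. a *central* network of width $K+M$ and length $\lambda$;
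2. *local* networks $N_1,\dots,N_K$ of length $\ell$, with wires $0,\dots,r$;
3. *layers* $V_{k,s}$ for $1\le k\le r$ and $1\le s\le\lambda$, each with $K$ customers numbered $1,\dots,K$;
4. one fixed route with $\overline Q$ customers.

The total is $K(r+1)\Lambda+M\lambda+\overline Q=MQ+\overline Q=n-1$.

For $j\le K$, join central output $j$ to input $0$ of $N_j$, and join output $0$ of $N_j$ to central input $j$. Join the other $M$ central inputs and $M$ central outputs to the depot. These edges, and those of the fixed route, have value $1$.

A *placement* $\sigma$ chooses a permutation $\sigma_{k,s}$ of $\{1,\dots,K\}$ for each layer. For each $j$ and $k\ge1$ it defines a path, called a *strand of type $k$*. This strand starts at output $k$ of $N_j$, visits customer $\sigma_{k,s}(j)$ of $V_{k,s}$ for $s=1,\dots,\lambda$, and ends at input $k$ of $N_j$. Let $F_\sigma$ be the set of edges of all strands.

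For a set $F$ of strand edges, let $x(F,y)$ have the values specified above, value $1$ on $F$, and value $0$ elsewhere. Then $y\mapsto x(F_\sigma,y)$ is a switching map.

Let $c^\sigma$ be the star metric with $K$ leaves of length $1$, where leaf $j$ consists of $N_j$ and its $r$ strands. Two fixed edges join each leaf to the centre, and all other edges used have cost zero. Thus

$$c^\sigma x(F_\sigma,y)=2K\qquad\text{for every }y.\tag{A.3}$$

Set each local network so that the path entering at input $0$ traverses all $r$ strands and leaves at output $0$. Together with the preceding central path, this path has $(r+1)\Lambda=2hb\Lambda$ customers. Use the central network to distribute these $K$ paths among $M$ routes, giving each between $1$ and $\lceil a/b\rceil\le2a/b$ of them. Each route has at most $4ha\Lambda+\lambda\le2Q$ customers. By (P),

$$x(F_\sigma,y)\in P_{CVRP}(2Q)\qquad\text{for every }y\in Y_2.\tag{A.4}$$

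**Balancing the routes.** We next show that redirecting the strands of one type can produce balanced routes. A cyclic word $u_0\cdots u_{K-1}$ is regarded as a closed walk with $K$ steps $(u_{i-1},u_i)$, loops being allowed.

**Lemma A.1.** *Let $g_1,\dots,g_\nu$ be positive integers with sum $K$. Suppose that at least $\nu$ letters of a cyclic word of length $K$ are blank. The blanks can be filled so that the steps of the word are partitioned into closed walks of lengths $g_1,\dots,g_\nu$.*

*Proof:* Fill blanks arbitrarily until exactly $\nu$ remain, and use induction on $\nu$. The case $\nu=1$ is immediate.

Otherwise let $g=\min_jg_j\le K/\nu$. The word splits into $\nu$ blocks, each ending in its only blank. Some block has length at least $g$. Delete its last $g$ positions, say $p+1,\dots,p+g$, and fill the shorter word by induction. Restore the deleted positions with $u_{p+g}=u_p$. This adds one closed walk of length $g$ and preserves all steps of the shorter word. □

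**Lemma A.2.** *Let $F$ consist of disjoint strands covering the layers as above, except that, for one type $k$, the strand leaving $N_j$ ends at input $k$ of $N_{\rho(j)}$. If the permutation $\rho$ has at most $K-M$ cycles, then $x(F,y)\in P_{BVRP}$ for every $y\in Y_2$.*

*Proof:* Call the strands of the other $r-1$ types *ordinary*. Given offsets $o_j\in\{0,\dots,r-1\}$, set $N_j$ as follows:

- The path entering at input $0$ traverses $r-1-o_j$ ordinary strands and leaves at output $k$.
- The path entering at input $k$ traverses the other $o_j$ ordinary strands and leaves at output $0$.

The path from input $0$ of $N_j$ now ends at output $0$ of $N_{\rho(j)}$. Together with the preceding central path, we call it *trip $j$*. It uses $r-o_j+o_{\rho(j)}$ strands, and its number of passages through local networks is one greater. Its number of customers is therefore

$$(r+1-o_j+o_{\rho(j)})\Lambda.\tag{A.5}$$

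The trips cover all local networks and layers. The central network can arrange them into any $M$ nonempty sequences starting and ending at the depot. Each resulting route has one further central path, with $\lambda$ customers.

For $q=0,\dots,M$, divide $2haq$ by $r+1=2hb$, writing

$$2haq=(r+1)i_q+u_{i_q}.$$

Since $a>b$, we have $0=i_0<i_1<\dots<i_M=K$. Each remainder is even and hence at most $r-1$. Also $u_0=u_K=0$. These remainders specify $M$ letters of a cyclic word of length $K$ over $\{0,\dots,r-1\}$.

There are $K-M$ blanks, so Lemma A.1 applies to the cycle lengths of $\rho$. Along each cycle of $\rho$, take the letters of the corresponding closed walk as offsets. The trips then correspond bijectively to the steps of the word. By (A.5), the trip for step $i$ has $(r+1+u_i-u_{i-1})\Lambda$ customers.

For $q=0,\dots,M-1$, put the trips for steps $i_q+1,\dots,i_{q+1}$ into one route. The sum telescopes, so the route has exactly $2ha\Lambda+\lambda=Q$ customers. With the fixed route, this is a BVRP solution. It is feasible for every binary $y$ with the chain parities just chosen, and (P) completes the proof. □

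**Choosing the placement.** Write $\mathrm{cyc}(\pi)$ for the number of cycles of a permutation of $\{1,\dots,K\}$. The classical identity

$$\sum_\pi X^{K-\mathrm{cyc}(\pi)}=\prod_{i=0}^{K-1}(1+iX),$$

evaluated at $X=1/K$, shows that at most $2^KK^M$ permutations have more than $K-M$ cycles. Greedy selection therefore gives a set $\mathcal C$ of permutations with

$$|\mathcal C|\ge\frac{K!}{2^KK^M}\ge\Big(\frac{K^{1-b/a}}{2e}\Big)^K,$$

such that $\mathrm{cyc}(\pi'^{-1}\pi)\le K-M$ for all distinct $\pi,\pi'\in\mathcal C$. Let $\Sigma$ be the set of placements that use only permutations from $\mathcal C$. By (A.2), $|\Sigma|=|\mathcal C|^{r\lambda}>m^{\theta n}$.

Take distinct $\sigma,\sigma'\in\Sigma$, and a layer $V_{k,s}$ on which they differ. Exchange between $F_\sigma$ and $F_{\sigma'}$ all edges of type $k$ that come after this layer. Call the resulting sets $F_1$ and $F_2$. They satisfy the hypothesis of Lemma A.2, with $\rho=(\sigma'_{k,s})^{-1}\sigma_{k,s}$ and its inverse, respectively. For all $y,y'\in Y_2$ it follows that

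$$\frac{x(F_\sigma,y)+x(F_{\sigma'},y')}2=\frac{x(F_1,y)+x(F_2,y')}2\in P_{BVRP}.$$

Consequently, a valid inequality is violated on at most one of the families $\{x(F_\sigma,y):y\in Y_2\}$ with $\sigma\in\Sigma$. Some family thus satisfies all the added inequalities. By (A.3) and (A.4), its placement gives statements 2 and 3 of the theorem, with $c=c^\sigma$ and $v=2K$.

**The optimal cost.** Take any BVRP solution. Form the bipartite graph on its $m$ routes and the $K$ leaves, joining each route to the leaves it visits. If this graph has $\omega$ components, it has at least $K+m-\omega$ edges. The solution then costs at least $2(K+m-\omega)$.

Consider a component with $k$ leaves and $\nu$ routes. Suppose that its routes serve $\nu Q+\Delta$ customers, of which $p$ are at the centre. Each leaf has $2hb\Lambda-\lambda$ customers, so

$$2h\Lambda(kb-\nu a)=(k+\nu)\lambda+\Delta-p.\tag{A.6}$$

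If $kb=\nu a$, then $k$ is a positive multiple of $a$. There are at most $t$ such components.

For every other component, (A.6) gives $(k+\nu)\lambda+|\Delta|+p\ge2h\Lambda$. Every route has at least $Q-\lambda$ customers, and the values $\Delta$ sum to $\overline Q-Q\le Q$. Hence $\sum|\Delta|\le2m\lambda+Q$. Moreover, $\sum p=(K+M)\lambda+\overline Q$ and $\sum(k+\nu)=K+m$. The number of these components is therefore at most

$$\frac{(2K+4m)\lambda+3Q}{2h\Lambda}\le\frac{3K}h+3(a+1).$$

Thus $\omega\le t+3K/h+3(a+1)$, and (A.1) gives

$$\frac{z(c)}{2K}\ge1+\frac{b-1}a-\frac3h-\frac{3(a+1)}K\ge2-\theta-\varepsilon.$$

This is statement 1, and Theorem 3.1 is proved. □
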